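# The exact gain from sequential phenotyping in heritability estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Lin bound the error of their SMILE heritability estimator through $\Delta_n$, the spectral dispersion of the genetic similarity matrix of the $n$ phenotyped individuals. We determine how far this error can be reduced when these individuals are chosen from $N$ genotyped ones. Suppose that the $p$ genotypes and the noise are Gaussian, the effects are arbitrary, $\log N\ll n$, and $n\log(eN/n)\ll p\ll n^2\log(eN/n)$. The linkage disequilibrium may be known, or completely unknown if $\limsup p/N<1$. After whitening, all samples of size $n$ have asymptotically the same $\Delta_n$. Nevertheless, with $K\ge2$ equal stages of phenotyping, the minimax mean squared error is asymptotic to $2/\{n\Delta_nG_K(n/N)\}$. The gain $G_K$ is the value of a Brownian optimal stopping problem in which the law of the stopping time is prescribed. As $f\to0$, $G_K(f)\sim2(1-1/K)\log(1/f)$, so two stages deliver half of the fully sequential gain. The bound is attained by phenotyping the individuals with the most extreme current polygenic scores and then maximizing the SMILE working likelihood. Under the Gaussian working model, the same constant holds for a class of deterministic similarity matrices.

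## 1 Introduction

### 1.1 Background and motivation

Wang and Lin (2026) estimate heritability from a weighted similarity matrix $S=XWX^{\mathrm T}$. Their Theorem 2 bounds the error by $O_p\{n^{-1/2}+(n\Delta_n)^{-1/2}\}$. For a full-rank $S$ scaled to have trace $n$, $\Delta_n$ is the variance of its eigenvalues. Choosing $W$ to remove linkage disequilibrium (LD) protects against LD-dependent effects, but reduces $\Delta_n$. In their simulations SMILE has standard error about $0.078$, against about $0.042$ for the unweighted estimator.

Those simulations assign phenotypes to 12,000 individuals drawn at random from 30,000. The other genotypes serve only to construct $W$. When phenotyping is expensive, one could also use them to decide whom to measure. We ask how much is gained by the best such decision rule.

### 1.2 Problem formulation and definition

The cohort follows
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_\epsilon^2I_N),\tag{1.1}$$
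where the $N$ rows of $X$ are i.i.d. with mean zero and covariance $\Sigma$, and $\varepsilon$ is independent of $X$. Let $\theta^2=\beta^{\mathrm T}\Sigma\beta$. We write $h=\theta^2/(\theta^2+\sigma_\epsilon^2)$ for the heritability, dropping the customary square.

All of $X$ is observed, but only $n$ entries of $y$. A *design* selects distinct indices $i_1,\dots,i_n$, where $i_t$ may depend on $X$, on an independent random seed, and on $y_{i_1},\dots,y_{i_{t-1}}$. A *$K$-stage design* selects batches $A_1,\dots,A_K$ of size $m=n/K$, each using only the phenotypes of earlier batches. Thus $K=1$ means selection by genotype alone. We use $K=\infty$ for unrestricted designs. The minimax risk is
$$\mathcal R_K=\inf_{\text{design},\,\hat h}\ \sup\ \mathrm E(\hat h-h)^2,$$
with the supremum over the parameters of the model under discussion.

### 1.3 Related literature and challenges

*Random samples.* For known $\Sigma$ and $n\le p\le n^2$, the minimax error has order $\sqrt p/n$ (Dicker, 2014; Verzelen and Gassiat, 2018). Kong and Valiant (2018) study unknown $\Sigma$. Our baseline is the sampling variance $2M/n^2$ of Visscher et al. (2014), where $1/M$ is the variance of an off-diagonal similarity.

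*Selected samples.* It is classical that selecting extreme parents improves offspring–parent regression (Hill, 1970). Genotype-based selective phenotyping is used in gene mapping (Jin et al., 2004; Sen et al., 2009) and in prediction (Akdemir and Isidro-Sánchez, 2019). The closest theoretical setting is the active testing model of Balcan et al. (2012). For testing Gaussian halfspaces from a pool, they show that $O(\sqrt{p\log p})$ labels suffice, and they use norm bounds for random matrices to show that $\tilde\Omega(p^{1/3})$ are needed. These works do not give minimax constants for adaptive estimation of heritability.

The difficulty is that a design sees all pairwise similarities in advance. The selected genotypes are therefore dependent, and a lower bound must cover rules that plan ahead.

### 1.4 Overview of the framework and contributions

Under the conditions stated below, we prove
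$$\mathcal R_K=(1+o(1))\,\frac{2M}{n^2\,G_K(n/N)},\qquad 2\le K\le\infty.\tag{1.2}$$
The main idea is easiest to state when $N/n$ is bounded. Under every design, the running polygenic score of a randomly chosen cohort member is close to a Brownian motion. Phenotyping that member is a stopping decision, and the budget fixes the law of the stopping time. The Fisher information is then the reward of a stopping problem.

Theorems 1 and 2 give the lower bound and its attainment under the Gaussian working model. Theorem 3 proves (1.2) for arbitrary fixed effects and Gaussian genotypes. There $M=p$ for known LD, and $M=pN/(N-p)$ for unknown LD with $\limsup p/N<1$.

### 1.5 Organization and notation

Section 2 treats a general similarity matrix. Sections 3 and 4 treat weighted Gram matrices and fixed effects. Section 5 concerns implementation, and Section 6 lists limitations. Proofs are in the Supplementary Material.

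Throughout, $n\to\infty$, $f=n/N\to f_0\in[0,1]$, and $L=\log(eN/n)$. The number $K$ is fixed, and divides $n$ when finite. The submatrix of $D$ with rows $J$ and columns $J'$ is $D_{JJ'}$, and $D_A=D_{AA}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may depend on $K$ and may change between lines.

## 2 The sequential framework

### 2.1 The design and the estimator

Let $S$ be a positive semidefinite $N\times N$ similarity matrix for the cohort, and put $D=S-I$. The working model of Wang and Lin is
$$y\mid S\sim N\{0,\ s(I+hD)\},\qquad h\in[0,1],\ s>0.\tag{2.1}$$

The *extreme-score design* starts with $A_1=\{1,\dots,m\}$. Write $A_{\le k}=A_1\cup\dots\cup A_k$. The batch $A_{k+1}$ consists of the $m$ unphenotyped individuals $i$ with the largest values of
$$\Big|\sum_{j\in A_{\le k}}S_{ij}y_j\Big|,$$
with ties broken by index. For a Gram matrix, this sum is the polygenic score built from marginal effect estimates.

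For the final sample $A$, set $V_h=I+hD_A$ and $a(h)=y_A^{\mathrm T}V_h^{-1}y_A$. Let $\hat h$ maximize over $[0,1]$ the profile log-likelihood
$$\ell_*(h)=-\tfrac12\log|V_h|-\tfrac n2\log a(h).\tag{2.2}$$
An interior maximizer solves the SMILE estimating equations for $S_A$, without rescaling its trace. No correction for selection is made.

### 2.2 The gain function

Let $B$ be a standard Brownian motion in an arbitrary filtration. Call a stopping time $\tau\in[0,1]\cup\{\infty\}$ *admissible* if $\mathrm P(\tau\le1)=f$ and, given $\tau\le1$, it is uniform on $\{0,1/K,\dots,(K-1)/K\}$. For $K=\infty$, require it to be uniform on $[0,1]$ instead. Define
$$\Gamma_K(f)=\sup_{\tau\text{ admissible}}\mathrm E[B_1^2;\ \tau\le1],\qquad G_K(f)=\frac{2\Gamma_K(f)}f-1.\tag{2.3}$$
This is a distribution-constrained stopping problem in the sense of Beiglböck et al. (2018).

**Lemma 1.**

(i) *For finite $K$, the following rule is optimal. Stop at time $0$ with probability $f/K$. Otherwise stop at the first time $k/K$, $1\le k<K$, with $|B_{k/K}|\ge c_k$, where the $c_k$ are chosen successively to give each time probability $f/K$.*

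(ii) *Each $G_K$ is continuous on $(0,1]$, and $1\le G_K\le G_\infty$. Also $G_K(f)\to G_\infty(f)$ as $K\to\infty$.*

(iii) *$G_1=1$ and $G_2(f)=1+z_\alpha\phi(z_\alpha)/\alpha$. Here $\alpha=f/(2-f)$, $\phi$ is the standard normal density, and $z_\alpha$ is its upper $\alpha/2$ quantile.*

(iv) *For $2\le K\le\infty$, $G_K(f)\sim2(1-1/K)\log(1/f)$ as $f\to0$.*

The thresholds in (i) are the discrete construction used in the inverse first-passage problem (Anulova, 1980; Ekström and Janson, 2016).

### 2.3 The statistical limits of sequential designs

Let $S$ be deterministic. Let $M$ be a number, the effective number of markers, such that
$$\delta:=\sqrt{nL/M}\to0.$$
We use the following conditions.

- **(S1)** $\|D_{JJ'}\|\le C\delta$ whenever $|J|,|J'|\le n$.
- **(S2)** $M\|D_{JJ'}\|_F^2=|J||J'|+o(n^2)$, uniformly over $|J|,|J'|\le n$.
- **(S3)** If $f_0=0$, the following holds for every $\eta>0$ and all large $n$. For each unit vector $v$ with at most $n$ nonzero entries, at least $2n$ entries of $Dv$ exceed $(1-\eta)\sqrt{2L/M}$ in absolute value.

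Conditions (S1) and (S2) describe a homogeneous cohort of unrelated individuals. They imply that $\Delta_n=(1+o(1))n/M$ for *every* sample of size $n$ (Section A.1). Condition (S3) says that a large cohort contains individuals with extreme scores. Put
$$\mathcal I_K=\frac{n^2G_K(f)}{2M}.$$

**Theorem 1.** *Let $1\le K\le\infty$. Suppose that $\delta\to0$, (S1)–(S2) hold, and $\mathcal I_K\to\infty$. Then under model (2.1), $\mathcal R_K\ge(1-o(1))/\mathcal I_K$.*

Taking $K=1$ shows that selection by genotype alone cannot improve on $2M/n^2$.

**Theorem 2.** *Let $2\le K<\infty$. Suppose that $\delta\to0$, (S1)–(S3) hold, and $\mathcal I_K\to\infty$. Use the extreme-score design and the estimator (2.2) under model (2.1).*

(i) *Uniformly in $h\in[0,1]$ and $s>0$, $\mathrm E(\hat h-h)^2\le(1+o(1))/\mathcal I_K$.*

(ii) *Uniformly for $h$ in compact subsets of $(0,1)$, $\sqrt{\mathcal I_K}(\hat h-h)\to N(0,1)$ in distribution, and $\hat{\mathcal I}/\mathcal I_K\to1$ in probability, where*
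$$\hat{\mathcal I}=\frac{n\|D_Ay_A\|^2}{\|y_A\|^2}-\frac12\|D_A\|_F^2.\tag{2.4}$$

**Corollary 1.** *If $nL\ll M\ll n^2L$ and (S1)–(S3) hold, then (1.2) holds under model (2.1) for every $2\le K\le\infty$.*

When $N/n\to\infty$, the error of SMILE is therefore of smaller order than $(n\Delta_n)^{-1/2}$, although $\Delta_n$ is unchanged. In that regime the best $K$-stage design has asymptotic efficiency exactly $1-1/K$ relative to unrestricted designs.

## 3 Weighted Gram similarity matrices

Let $X=Z\Sigma^{1/2}$, where $Z$ has i.i.d. entries from a fixed sub-Gaussian law with mean zero and variance one. For a deterministic positive semidefinite $W$, put
$$S=\frac{XWX^{\mathrm T}}{\operatorname{tr}(W\Sigma)},\qquad \Sigma_W=\frac{\Sigma^{1/2}W\Sigma^{1/2}}{\operatorname{tr}(W\Sigma)},\qquad M=\frac1{\operatorname{tr}(\Sigma_W^2)}.$$

**Lemma 2.** *If $f_0>0$, $n=o(M)$ and $\|\Sigma_W\|\le C(nM)^{-1/2}$, then (S1)–(S2) hold with probability tending to one.*

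For example, the last two hypotheses hold when $\Sigma_W$ has bounded condition number and $n=o(p)$. Taking $W=I$ covers the classical random-effects model. Under the working model, the weights determine $M$ and the design contributes the separate factor $G_K(f)$.

## 4 Sequential estimation for heterogeneous effects

We now drop the working model. Let (1.1) hold with rows $N(0,\Sigma)$, where $\Sigma$ is nonsingular. The supremum in $\mathcal R_K$ is over all $\beta\in\mathbb R^p$ and $\sigma_\epsilon^2>0$. We consider two cases.

- **Known LD.** Take $S=X\Sigma^{-1}X^{\mathrm T}/p$ and $M=p$.
- **Unknown LD.** The supremum is also over all nonsingular $\Sigma$, and $\limsup p/N<1$. Take $S=(N/p)X(X^{\mathrm T}X)^{-1}X^{\mathrm T}$ and $M=pN/(N-p)$.

The second matrix is the pooled similarity suggested in Section 4.1 of Wang and Lin.

**Lemma 3.** *Suppose that $\log N=o(n)$ and $nL=o(p)$. In both cases (S1)–(S3) hold uniformly on events of probability $1-O(e^{-n})$.*

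**Theorem 3.** *Suppose that $\log N=o(n)$ and $nL\ll p\ll n^2L$. In both cases (1.2) holds for $2\le K\le\infty$. For finite $K\ge2$, both conclusions of Theorem 2 hold under (1.1). If also $p\ll n^2$, then $\mathcal R_1\ge(1-o(1))2M/n^2$.*

The hypotheses hold, for instance, when $p=n^{3/2}$ and $N=2p$. With unknown LD they force $f\to0$, so
$$\mathcal R_K\sim\frac1{1-1/K}\cdot\frac{pN}{(N-p)\,n^2\log(N/n)}.$$

## 5 Practical implementation

### 5.1 Variance estimation

The variance formula in Section 5.1 of Wang and Lin uses the sample only through the fitted parameters and the eigenvalues of $S_A$. In our setting, with unit phenotypic variance, it is asymptotic to $2/(n\Delta_n)$. After extreme-score sampling it therefore overstates the variance of $\hat h$ by the factor $G_K(f)$. By Theorem 2, $\hat h\pm1.96\,\hat{\mathcal I}^{-1/2}$ is an asymptotic 95% interval for $0<h<1$.

### 5.2 Size of the gain

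Each selection step needs one product of $S$ with a vector. Lemma 1(iii) gives the following values for two stages and $n=12{,}000$.

| $N$ | $G_2(n/N)$ | Standard error relative to $\sqrt{2M}/n$ |
|---|---|---|
| 30,000 | 1.95 | 0.72 |
| 120,000 | 3.25 | 0.55 |
| 350,000 | 4.22 | 0.49 |

These are evaluations of the limiting formula, not simulation results. For scale, the variance ratio between SMILE and the unweighted estimator quoted in Section 1.1 is about 3.4.

## 6 Discussion

In a homogeneous cohort, selection cannot enlarge $\Delta_n$. Sequential selection instead aligns the phenotype vector with the directions in which $S_A$ differs most from the identity, as (2.4) shows. The stopping problem (2.3) gives the largest possible benefit of this alignment.

Our results require $n\log(eN/n)\ll M$, so they do not cover $p\asymp n$. For fixed effects we assume Gaussian genotypes and either exact or pooled whitening. Discrete genotypes and estimated block weights are not covered by Theorem 3. Close relatives or population structure can violate (S1)–(S2), and selection by genotype alone may then help.

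# Supplementary Material

## A Proofs of the main theorems

The standard results (P1)–(P4) are stated in Section C. In Sections A.1–A.3 we take $s=1$. This is a submodel for the lower bound, and the procedure in the upper bound is scale invariant. We also condition on the seed of the design.

### A.1 Consequences of (S1) and (S2)

Split a set $A$ of size $n$ into $r$ nearly equal parts. Condition (S2) gives $M\sum_{i\in A}D_{ii}^2\le n^2/r+o(n^2)$ for each fixed $r$. By Cauchy–Schwarz,
$$\operatorname{tr}D_A=o(n\sqrt{n/M}).\tag{A.1}$$
Since $\|D_A\|_F^2\sim n^2/M$, this proves $\Delta_n\sim n/M$.

Next suppose $f_0>0$. Let $|A_k|=n/K+O(1)$ and $q_{ik}=(M/n)\sum_{j\in A_k}D_{ij}^2$. Divide the cohort according to the sign of $q_{ik}-1/K$, and then into boundedly many sets of size at most $n$. Applying (S2) to each set gives, uniformly in $A_k$,
$$\frac1N\sum_{i=1}^N|q_{ik}-1/K|\to0.\tag{A.2}$$

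### A.2 Proof of Theorem 1

Let $\mathcal I(h)$ be the Fisher information of the observed sequence. By (P3), it suffices to prove
$$\mathcal I(h)\le(1+o(1))\mathcal I_K\quad\text{uniformly in }h\text{ and in the design}.\tag{A.3}$$

**Step 1: a martingale formula.** Each $i_t$ is a function of earlier observations. The log-likelihood is therefore
$$\ell(h)=-\tfrac12\log|V_h|-\tfrac12a(h)$$
up to a constant, with $A$ determined by the observations. By (S1), the density and its first two derivatives in $h$ are bounded by a polynomial times $e^{-\|y_A\|^2/4}$. Hence $\mathcal I(h)=-\mathrm E\ell''(h)$, where
$$-\ell''(h)=y_A^{\mathrm T}V_h^{-3}D_A^2y_A-\tfrac12\operatorname{tr}(V_h^{-2}D_A^2)=\mathcal J+O\{\delta^3(n+\|y_A\|^2)\},\tag{A.4}$$
and $\mathcal J=\|D_Ay_A\|^2-\frac12\|D_A\|_F^2$.

If $K=1$, then $A$ is fixed and $\mathcal I(h)=\frac12\operatorname{tr}(V_h^{-2}D_A^2)\sim n^2/(2M)$. Now let $K\ge2$.

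Write $y_{i_t}=\mu_t+\sqrt{v_t}\,z_t$, where $\mu_t$ and $v_t$ are the conditional mean and variance given the past. The $z_t$ are i.i.d. standard normal, $v_t=1+O(\delta)$, and $a(h)=\|z\|^2$. Thus
$$\mathrm E\sum_t(\mu_t^2+v_t)=\mathrm E\|y_A\|^2\le(1+C\delta)n,$$
which gives $\mathrm E\|y_A-z\|^2\le C\delta n$. By (S1), replacing $y_A$ with $z$ changes $\mathrm E\mathcal J$ by $o(n\delta^2)$.

For each $i\le N$, define a martingale and its predictable variation by
$$U_i(t)=\sqrt{M/n}\sum_{l\le t}D_{i,i_l}z_l,\qquad q_i(t)=(M/n)\sum_{l\le t}D_{i,i_l}^2.$$
Using (S2), we obtain
$$\mathcal I(h)=\frac{n^2}{2M}\Big\{\frac2n\,\mathrm E\sum_{i\in A}U_i(n)^2-1+o(L)\Big\}.\tag{A.5}$$

**Step 2: the case $f_0>0$.** First let $K$ be finite. Realize the $z_t$ as unit increments of a Brownian motion, so that each $U_i$ extends to a continuous martingale. Its variation during stage $k$ is $q_{ik}$.

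Stop the increment of $U_i$ in stage $k$ when its variation reaches $1/K$. At the end of the stage, add $\sqrt{(1/K-q_{ik})_+}$ times a fresh standard normal variable. Call the result $\xi_{ik}$.

Optional stopping for the complex exponential martingale shows that $\xi_{ik}$ is $N(0,1/K)$ and independent of everything revealed before stage $k$. Its mean squared distance from the original increment is $\mathrm E|q_{ik}-1/K|$.

Now draw $i$ uniformly from the cohort. Set $B_{k/K}=\sum_{l\le k}\xi_{il}$, and interpolate by independent Brownian bridges. By (A.2), $\mathrm E\{U_i(n)-B_1\}^2\to0$.

Put $\tau=(k-1)/K$ if $i\in A_k$, and $\tau=\infty$ if $i\notin A$. This is an admissible stopping time, so
$$\frac1N\mathrm E\sum_{i\in A}U_i(n)^2\le\Gamma_K(f)+o(1).\tag{A.6}$$
Together with (A.5), this proves (A.3).

For an unrestricted design, fix an integer $K'$ and cut the sequence into $K'$ nearly equal blocks. The same construction applies, but $\{i\in A_k\}$ is now known only at time $k/K'$. Stop at that time, and discard at most one member of each block to equalize the probabilities. The discarded event has probability at most $K'/N$, so it contributes $o(1)$.

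By (B.1) below and Lemma 1(ii), the left side of (A.6) is at most
$$\{\Gamma_\infty(f)^{1/2}+(2/K')^{1/2}\}^2+o(1).$$
Letting $K'\to\infty$ proves (A.3).

**Step 3: the case $f_0=0$.** For $i\in A$, let $\tau_i$ be the number of phenotypes available to the design when it selects $i$. Set $\tau_i=n$ otherwise. These are stopping times, and $\{i\in A\}=\{\tau_i<n\}$. Optional stopping and (S2) give
$$\mathrm E\sum_{i\in A}U_i(n)^2=\mathrm E\sum_{i\in A}U_i(\tau_i)^2+O(n),\qquad \sum_{i\in A}q_i(\tau_i)\le\frac n2\Big(1-\frac1K\Big)+o(n).$$
Also $q_i(t)\le CL$, by (S1).

We use the mixture martingale of Robbins and Siegmund (1970). For $\eta>0$, averaging $\exp(\lambda U_i-\lambda^2q_i/2)$ over $\lambda\sim N(0,1/\eta)$ gives the mean-one martingale
$$\Lambda_i=(1+q_i/\eta)^{-1/2}\exp\Big\{\frac{U_i^2}{2(\eta+q_i)}\Big\}.$$
Since $\log\Lambda_i\le\log(L/f)+f\Lambda_i/L$,
$$U_i^2\le2(\eta+q_i)\{L+O_\eta(\log L)\}+Cf\Lambda_i.$$
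Evaluate at $\tau_i$, sum over $i\in A$, and use $\mathrm E\sum_{i\le N}\Lambda_i(\tau_i)=N$. This yields
$$\mathrm E\sum_{i\in A}U_i(n)^2\le nL\{1-1/K+2\eta+o(1)\}.$$
As $\eta$ is arbitrary, (A.5) and Lemma 1(iv) prove (A.3). ∎

### A.3 Proof of Theorem 2 and Corollary 1

Denote the true value by $h_0$. By Lemma 1, $\mathcal I_K\asymp n\delta^2=o(n)$.

**Step 1: the information of the design.** We show that for each $\eta>0$, uniformly in $h_0$,
$$\mathrm P\{\mathcal J<(1-\eta)\mathcal I_K\}=O(e^{-c_\eta n}).\tag{A.7}$$
For all $i\le N$, put $b_i(k)=\sqrt{M/n}\sum_{j\in A_{\le k}}D_{ij}y_j$, with $b_i(0)=0$. The design ranks unphenotyped individuals by $|b_i(k)|$, and
$$\mathcal J=\frac{n^2}{2M}\Big\{\frac2n\sum_{i\in A}b_i(K)^2-1+o(1)\Big\}.\tag{A.8}$$

Given the earlier stages, $y_{A_k}$ is Gaussian. Its mean has norm at most $C\delta\|y_{A_{\le k-1}}\|$, and its covariance is within $C\delta$ of $I$. Let $\zeta_{A_k}$ be its standardization by the symmetric square root. Then $\zeta_{A_k}$ is standard normal given the earlier stages, and
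$$\|y_A-\zeta\|\le C\delta\|\zeta\|.\tag{A.9}$$

*Suppose $f_0>0$.* Let $\nu_N$ be the empirical law of $(\mathbf 1\{i\in A_1\},b_i(1),\dots,b_i(K))$ over the cohort. Let $\nu$ be the law of $(\chi,B_{1/K},\dots,B_1)$, where $\chi$ is an independent Bernoulli$(f_0/K)$ variable. We claim that, for every bounded Lipschitz $\varphi$, a fixed deviation of $\int\varphi\,d\nu_N$ from $\int\varphi\,d\nu$ has exponentially small probability.

By (S1) and (A.9), we may prove this with $y$ replaced by $\zeta$ in the $b_i(k)$, keeping the sets $A_k$ unchanged. Let $\varphi_k$ be obtained from $\varphi$ by integrating out the Brownian increments after time $k/K$. It is again Lipschitz.

Given the first $k-1$ stages, the cohort average of $\varphi_k$ is an $O(N^{-1/2})$-Lipschitz function of $\zeta_{A_k}$, by (S1). Its conditional mean differs from the cohort average of $\varphi_{k-1}$ by at most
$$\frac CN\sum_i|q_{ik}^{1/2}-K^{-1/2}|=o(1).$$
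Applying (P1) at each stage proves the claim.

Now consider any deterministic arrays for which $\nu_N\to\nu$ weakly. At each time $k/K$, the paths not yet stopped by the rule of Lemma 1(i) have a positive density. The quantile $c_k$ is therefore unique, and induction on $k$ shows that the cutoffs of the design converge to the $c_k$. The limiting selection region has a $\nu$-null boundary, so
$$\liminf\frac1N\sum_{i\in A}b_i(K)^2\ge\Gamma_K(f_0).$$
Consequently this bound holds up to any fixed error, for large $n$, whenever $\nu_N$ lies in a suitable weak neighborhood of $\nu$. Such a neighborhood can be specified by finitely many bounded Lipschitz functions. The claim and (A.8) now give (A.7).

*Suppose $f_0=0$.* Outside an event of exponentially small probability, $\|y_{A_{\le k}}\|^2\ge(1-\eta)km$ for every $k$. By (S3), each $i\in A_{k+1}$ then satisfies $b_i(k)^2\ge2(1-\eta)^3Lk/K$. Hence
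$$\sum_{k=0}^{K-1}\sum_{i\in A_{k+1}}b_i(k)^2\ge(1-\eta)^3nL(1-1/K).$$

The vector $(b_i(K))_{i\in A}$ differs from these scores at selection by the sum over $l$ of $\sqrt{M/n}\,D_{A_{\le l}A_l}y_{A_l}$, padded with zeros. The $l$th matrix is known before stage $l$ is observed. It has operator norm $O(\sqrt L)$ and Frobenius norm $O(\sqrt n)$. By (P1) and (A.9), the difference has norm at most $C\eta\sqrt{nL}$, except with exponentially small probability. After adjusting $\eta$, (A.8) and Lemma 1(iv) give (A.7).

**Step 2: the risk.** Fix a small $\eta>0$. Let $\mathcal E$ be the event that
$$\mathcal J\ge(1-\eta)\mathcal I_K,\qquad |a(h_0)-n|\le\eta n,\qquad |\ell'(h_0)|\le\eta n\delta.$$
We have $a(h_0)\sim\chi_n^2$. Together with (A.3), (A.7) and Chebyshev's inequality, this gives $\mathrm P(\mathcal E^c)=O_\eta(1/n)$.

Now $a'(h_0)=-2\ell'(h_0)-\operatorname{tr}(V_{h_0}^{-1}D_A)$, and the trace is $o(n\delta)$ by (A.1). On $\mathcal E$ we also have $0\le a''\le Cn\delta^2$. Therefore $|a'(h)|\le C\eta n\delta$ and $|a(h)-n|\le C\eta n$ throughout $[0,1]$. On $\mathcal E$ it follows that
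$$-\ell_*''(h)=\frac{na''}{2a}-\frac n2\Big(\frac{a'}a\Big)^2-\frac12\operatorname{tr}(V_h^{-2}D_A^2)=\mathcal J+O(\eta\,\mathcal I_K),\tag{A.10}$$
$$|\ell_*'(h_0)-\ell'(h_0)|\le C\eta\delta\,|a(h_0)-n|.\tag{A.11}$$
The right side of (A.11) has $L^2$ norm $O(\eta\sqrt{\mathcal I_K})$.

By strong concavity, $|\hat h-h_0|\le(1+C\eta)|\ell_*'(h_0)|/\mathcal I_K$ on $\mathcal E$. Using (A.3) again,
$$\mathrm E(\hat h-h_0)^2\le(1+C\eta)/\mathcal I_K+O_\eta(1/n).$$
Since $\mathcal I_K=o(n)$, this proves (i).

**Step 3: the limit law.** We always have $\mathcal J\ge-C\mathcal I_K$, and (A.3)–(A.4) give $\mathrm E\mathcal J\le(1+o(1))\mathcal I_K$. With (A.7), this forces $\mathcal J/\mathcal I_K\to1$ in probability, uniformly in $h_0$. The assertion about $\hat{\mathcal I}$ follows.

The variable $\psi=\ell'(h_0)/\sqrt{\mathcal I_K}$ is tight. By (A.4), for each fixed real $u$,
$$\ell(h_0+u/\sqrt{\mathcal I_K})-\ell(h_0)=u\psi-u^2/2+o_p(1).$$
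Expanding instead at $h_0+u/\sqrt{\mathcal I_K}$ shows that this log-likelihood ratio is also tight under that parameter. The likelihood ratios are therefore uniformly integrable under $h_0$.

Every subsequential limit of $\psi$ thus has moment generating function $e^{u^2/2}$, so $\psi\to N(0,1)$. By (i), $\hat h$ is interior with probability tending to one. Equations (A.10)–(A.11) then give $\sqrt{\mathcal I_K}(\hat h-h_0)=\psi+o_p(1)$, proving (ii).

For finite $K$, Corollary 1 combines the two theorems. For $K=\infty$, use $K'$ stages after rounding $n$ down to a multiple of $K'$. Then let $K'\to\infty$ and apply Lemma 1(ii) or (iv). ∎

### A.4 Proof of Theorem 3

Take estimators in $[0,1]$. The exceptional event in Lemma 3 contributes $o(1/\mathcal I_K)$ to any risk. Since $\mathcal I_K=o(n)$, perturbations of the target of $L^2$ size $O(n^{-1/2})$ are also negligible.

**Upper bound.** We use rotational invariance, as in Dicker and Erdogdu (2016). Put $Z=X\Sigma^{-1/2}$. Then $S=YY^{\mathrm T}$, where $Y=Z/\sqrt p$ for known LD and $Y=\sqrt{N/p}\,Z(Z^{\mathrm T}Z)^{-1/2}$ for unknown LD. Invariance gives
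$$(S,X\beta)\overset d=(YY^{\mathrm T},\ \tilde\theta\,Y\xi).$$
Here $\xi$ is uniform on the sphere of radius $\sqrt p$, and $Y,\xi,\tilde\theta$ are independent. For known LD, $\tilde\theta=\theta$. For unknown LD, $\tilde\theta^2=\theta^2\chi_N^2/N$, which changes the heritability by at most $|\chi_N^2/N-1|$. Condition on $(Y,\tilde\theta)$.

Replacing $\xi$ by a standard Gaussian vector gives model (2.1). Let $g_d$ be the $\chi_d^2$ density. For a projection on any fixed $n$-dimensional subspace, the ratio of the spherical density to the Gaussian density at $w$ is
$$\frac{g_{p-n}(p-\|w\|^2)}{g_p(p)}\le\frac{\max g_{p-n}}{g_p(p)}=1+o(1),$$
by Stirling's formula. This is the comparison of Diaconis and Freedman (1987).

For each fixed ordered sample $A$, the vector $y_A$ depends on $\xi$ only through such a projection. The event that the design selects $A$ depends only on $y_A$. Summing over $A$ shows that the law of the observations is at most $1+o(1)$ times its law under (2.1). Both the risk bound and the limits in Theorem 2 therefore transfer.

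**Lower bound for known LD.** Draw $h$ from the prior in (P3). Take $\sigma_\epsilon^2=1-h$ and $\beta\sim N(0,h\Sigma^{-1}/p)$. Given $X$, this is model (2.1). The realized heritability differs from $h$ by at most $|\theta^2-h|\le|\chi_p^2/p-1|$. Apply (A.3) and (P3) conditionally on $X$.

**Lower bound for unknown LD.** We use the triangular group, following the Hunt–Stein approach of Giri and Kiefer (1964). Write a standard Gaussian $N\times p$ matrix as $Z=QR$ by Gram–Schmidt. The upper triangular matrix $R$ is independent of $Q$. Its entries are independent, with $R_{jj}\sim\chi_{N-j+1}$ and $R_{jk}\sim N(0,1)$ for $k>j$.

Independently for each $j$, let $\omega_j$ be the first coordinate of a uniform unit vector in $\mathbb R^{N-j+1}$. Define, for $j=p,\dots,1$,
$$v_j=\omega_j\Big(1-\sum_{k>j}v_k^2\Big)^{1/2}.$$
Since $R_{jj}\omega_j\sim N(0,1)$, the coordinate $(Rv)_j$ is standard normal given all later rows of $R$ and all later $\omega_k$. Hence $\xi=Rv\sim N(0,I_p)$.

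Also $\|\xi\|^2/\|v\|^2=\|Zv\|^2/\|v\|^2\sim\chi_N^2$. It follows by Cauchy–Schwarz that $N\|v\|^2/p=1+O(p^{-1/2})$ in $L^2$.

Let $T$ be an independent upper triangular matrix with positive diagonal. With $h$ drawn as before, set
$$X=ZT,\qquad \Sigma=T^{\mathrm T}T,\qquad \beta=\sqrt{hN/p}\;T^{-1}v,\qquad \sigma_\epsilon^2=1-h.$$
Then $X=Q(RT)$, $X\beta=\sqrt{hN/p}\,Q\xi$, and $\theta^2=hN\|v\|^2/p$.

Keep $(n,N,p)$ fixed and let the law of $T$ run through the sequence in (P4). By dominated convergence, replacing $RT$ with $T$ changes its joint law with $(Q,R,v,h,\varepsilon)$ by a vanishing total variation distance. After this replacement, $X$ is independent of $(\xi,h,\varepsilon)$, and $y$ given $X$ follows (2.1) with the pooled $S$. The loss is bounded, so (A.3) and (P3) again give the lower bound. ∎

## B Proofs of the auxiliary lemmas

### B.1 Proof of Lemma 1

(i) Consider the subprobability law of $|B_{k/K}|$ on $\{\tau>k/K\}$. Its mass is the same for all admissible $\tau$. We claim that the threshold rule minimizes all its upper tails. This is clear at $k=0$.

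A Brownian step preserves the ordering, because $\mathrm P(|x+B_{1/K}|>r)$ increases with $|x|$. Removing mass $f/K$ leaves each tail at least $(\text{tail}-f/K)_+$, and the threshold rule gives equality. The claim follows by induction. The threshold rule therefore minimizes $\mathrm E[B_1^2;\tau=\infty]$.

(ii) Mixing rules at time zero shows that $\Gamma_K$ is concave. Since $f\le\Gamma_K(f)\le1$, it is continuous on $(0,1]$. Adding an independent uniform delay on $[0,1/K]$ gives $\Gamma_K\le\Gamma_\infty$.

Let $\Gamma_K^+$ be the value when the masses $f/K$ are placed at $1/K,\dots,1$. Rounding up gives $\Gamma_\infty\le\Gamma_K^+$. For such a stopping time, $\tau-1/K$ is admissible for the Brownian motion $B'_t=B_{t+1/K}-B_{1/K}$. Since $\mathrm E(B_1'-B_1)^2=2/K$,
$$(\Gamma_K^+)^{1/2}\le\Gamma_K^{1/2}+(2/K)^{1/2}.\tag{B.1}$$
This proves the convergence.

(iii) Apply (i) and $\mathrm E[B_1^2\mid |B_1|>z_\alpha]=1+2z_\alpha\phi(z_\alpha)/\alpha$.

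(iv) By optional stopping, $\mathrm E[B_1^2;\tau\le1]=\mathrm E[B_\tau^2;\tau\le1]+O(f)$. Use the mixture martingale of Section A.2 with $U=B$ and $q=t$, and the bound $\log\Lambda\le\log(1/f)+f\Lambda$. This gives
$$\mathrm E[B_\tau^2;\tau\le1]\le f\log(1/f)(1-1/K+2\eta)+O_\eta(f).$$
Conversely, the threshold rule has $\mathrm P(|B_{k/K}|\ge c_k)\le f$. Hence $c_k^2\ge(2-o(1))(k/K)\log(1/f)$. Summing $(f/K)c_k^2$ gives the matching lower bound for finite $K$. For $K=\infty$, use $G_\infty\ge G_K$. ∎

### B.2 Proof of Lemma 2

For a unit vector $v$, the entries of $Z^{\mathrm T}v$ are independent, standardized and uniformly sub-Gaussian. By (P2), $\mathrm P(|v^{\mathrm T}Dv|>t\sqrt{n/M})\le2e^{-ctn}$ for $t\ge1$. A union bound over a $1/4$-net of size $9^N$ proves (S1).

Put $\Xi_{ij}=MD_{ij}^2-1$ for $i\ne j$, and $\Xi_{ii}=0$. By (P2), the moments of $\sqrt M D_{ij}$ are bounded. For all $J,J'$, Cauchy–Schwarz gives
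$$\Big|\sum_{i\in J,\,j\in J'}\Xi_{ij}\Big|^2\le N\sum_{j,j'=1}^N\Big|\sum_{i=1}^N\Xi_{ij}\Xi_{ij'}\Big|.\tag{B.2}$$

For $j\ne j'$, condition on the rows $Z_j,Z_{j'}$, and put $w=\sqrt M\Sigma_WZ_j$ and $w'=\sqrt M\Sigma_WZ_{j'}$. The terms with $i\notin\{j,j'\}$ are then i.i.d. with mean
$$(\|w\|^2-1)(\|w'\|^2-1)+2(w^{\mathrm T}w')^2+(\mathrm EZ_{11}^4-3)\sum_lw_l^2w_l'^2.$$
The expected absolute value of this mean is at most $CM^2\operatorname{tr}\Sigma_W^4\le CM\|\Sigma_W\|^2=O(1/n)$.

The right side of (B.2) therefore has expectation $O(N^{7/2})=o(n^4)$. The diagonal of $D$ contributes only $O_p(N)$ to (S2), which proves that condition. ∎

### B.3 Proof of Lemma 3

Write $S=YY^{\mathrm T}$ as in Section A.4. Then (P1) applies to $Y$, and $M\asymp p$. There are at most $e^{CnL}$ sets of size at most $2n$.

*Condition (S1).* For a unit vector $v$, the function $\|Y^{\mathrm T}v\|$ is 1-Lipschitz with mean square one. Hence
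$$\mathrm P(|v^{\mathrm T}Dv|>t)\le Ce^{-cpt^2},\qquad 0<t\le1.\tag{B.3}$$
Take $t=C\delta$ with $C$ large, and use a union bound over supports and $1/4$-nets.

*Condition (S2).* For $i\ne j$, $\mathrm ED_{ij}^2$ equals $1/p$ for known LD and $N(N-p)/\{p(N-1)(N+2)\}$ for unknown LD. In both cases $\mathrm ED_{ii}^2\le2/M$. Thus $F=\sqrt M\|D_{JJ'}\|_F$ satisfies $\mathrm EF^2=|J||J'|+O(n)$.

The function $F$ is $4\sqrt M$-Lipschitz on the set where the rows $J\cup J'$ of $Y$ form a matrix of norm at most 2. By (B.3) and a net, this set has probability $1-O(e^{-cp})$. Let $\tilde F\ge0$ be an extension from this set with the same Lipschitz constant, depending on the same rows.

The fourth moments of $F$ and $\tilde F$ are bounded by a polynomial in $p$, so $\mathrm E\tilde F^2=\mathrm EF^2+o(1)$. By (P1), $\tilde F$ has sub-Gaussian fluctuations of order one. A union bound gives
$$\big|F-\sqrt{|J||J'|}\big|\le C\sqrt{nL}=o(n)$$
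for all pairs simultaneously, with probability $1-O(e^{-n})$.

*Condition (S3).* Let $f\to0$, and fix $\eta\in(0,1)$ and a unit vector $v$ with at most $n$ nonzero entries. By orthogonal invariance we may write
$$Dv=(\rho-1)v+r\,g/\|g\|,\qquad \rho=v^{\mathrm T}Sv,$$
where $g$ is standard Gaussian in $v^\perp$. For known LD, $r^2=\rho\,\chi_{N-1}^2/p$. For unknown LD, $S^2=(N/p)S$ gives $r^2=\rho(N/p-\rho)$. In either case $r/\|g\|\ge(1-\eta/4)M^{-1/2}$, except with probability $O(e^{-c_\eta p}+e^{-c_\eta N})$.

Off the support of $v$, the entries of $g$ are i.i.d. standard normal. The number exceeding $(1-\eta/4)\sqrt{2L}$ in absolute value is binomial with mean at least $cne^{\eta L/4}$. It is at least $3n$, except with probability $\exp(-cne^{\eta L/4})$.

All three exponents dominate $nL$. So for any fixed $\epsilon>0$, simultaneously over $\epsilon$-nets on all supports, $Dv$ has $3n$ entries exceeding $(1-\eta/2)\sqrt{2L/M}$ in absolute value.

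For small $\epsilon$, (S1) shows that moving $v$ by $\epsilon$ within its support changes fewer than $n$ entries by more than $(\eta/2)\sqrt{2L/M}$. This proves (S3) for fixed $\eta$. Finally let $\eta\to0$ sufficiently slowly. ∎

## C Preliminary results

**(P1) Concentration** (Vershynin, 2018, Chapter 5). A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$. For a function of a uniform $N\times p$ matrix with orthonormal columns, where $p<N$ and the Frobenius metric is used, the bound is $2e^{-cNt^2}$.

**(P2) Hanson–Wright inequality** (Vershynin, 2018, Chapter 6). If $\xi$ has independent, standardized, uniformly sub-Gaussian entries, then
$$\mathrm P(|\xi^{\mathrm T}H\xi-\operatorname{tr}H|>t)\le2\exp\{-c\min(t^2/\|H\|_F^2,\ t/\|H\|)\}.$$

**(P3) Van Trees inequality** (Gill and Levit, 1995). In a regular model with Fisher information $\mathcal I(h)$, the Bayes risk under the prior density $2\sin^2(\pi h)$ on $[0,1]$ is at least $1/\{\sup_h\mathcal I(h)+4\pi^2\}$.

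**(P4) Amenability** (Bondar and Milnes, 1981). The upper triangular matrices with positive diagonal form a solvable, hence amenable, group. It therefore has random elements $T_1,T_2,\dots$ such that, for each fixed element $R$, the total variation distance between the laws of $RT_j$ and $T_j$ tends to zero.
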